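\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{Eigenvalue quantiles of kernel matrices\\ from one rescaled subsample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The eigenvalues of a large kernel matrix decide whether it can be compressed, so one would like to locate them without assembling the matrix. Lepilov proposed sandwiching them between eigenvalues of a small matrix built from a rescaled subsample. The guarantee given there is an approximate matching of expected moments, for uniform points and quickly decaying kernels, and it does not imply the sandwich. In this work, we prove the sandwich itself. For exponential, powered exponential and Mat\'ern kernels on $n$ uniform points in $[0,1]^D$, a single $k\times k$ matrix reproduces the spectral distribution to Kolmogorov distance $O(k^{-c/D})$ with high probability. The bound is uniform in $n$ and in the length scale, so quick decay is not needed. For the Gaussian kernel it is needed, and we determine how quick it must be up to logarithmic factors. If a small tolerance in the eigenvalues is allowed, we cover every radial kernel that is positive definite in all dimensions, at a rate that is sharp up to logarithms for $D\geq2$. We also extend the method to arbitrary densities.
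\end{abstract}

\section{Introduction}

\subsection*{Background}
Let $A$ be the $n\times n$ matrix of values of a positive-definite kernel, equal to one on the diagonal, at $n$ independent random points of $\R^D$. The cost of many computations with $A$ depends on how its eigenvalues are distributed. When $n$ is large, we would like to find the quantiles of this distribution at a cost that does not grow with $n$.

One classical approach compares $A$ with an integral operator \cite{kolgine,braun}. Its recent refinements \cite{stankewitz} give relative error bounds under assumptions on the gaps and eigenfunctions of that operator, whose spectrum must then be found separately.

A second approach samples a principal submatrix \cite{bhattacharjee,swartworth}. Given the row norms, the algorithm of Menand, Waingarten and Woodruff \cite{menand} finds every eigenvalue to within $\epsilon\|A\|_F$ from a number of entries independent of $n$. However, $\|A\|_F\geq\sqrt n$, whereas the $j$th largest eigenvalue is at most $n/j$. Such bounds therefore say nothing about, for instance, the median eigenvalue. Methods for graph spectra \cite{cohensteiner,bakshi} do address the whole distribution, but for normalized Laplacians and in the Wasserstein-1 metric. That metric does not resolve quantiles when most eigenvalues crowd together, as those of $A$ do near $0$ for wide kernels and near $1$ for narrow ones.

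The matrix $A$ is also known as a Euclidean random matrix \cite{mpz}. For compactly supported kernels whose width is proportional to the spacing of the points, Bordenave \cite{bordenave} proved that its spectral distribution converges weakly. Uniform convergence with error bounds is known for random operators of finite range on lattices \cite{lenz,schumacher}. Those proofs separate adjacent boxes exactly by a perturbation of small rank, which is not available for kernels with unbounded support.

The work closest to ours is that of Lepilov \cite{lepilov}, who proposed shrinking a subsample of $k$ points by a random factor and forming its kernel matrix $B$. The main result there, Proposition~2, states that the first $k$ expected spectral moments of $A$ and $B$ agree up to a factor $1\pm\epsilon$. It assumes uniform points, a specially constructed law for the factor, and an integral condition expressing quick decay of the kernel. The aim is for the eigenvalues of $B$ to interlace the quantiles of $A$. Approximate matching in expectation is not shown there to give this, and Example~\ref{ex:moments} below shows that even exact matching of $k$ moments does not.

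\subsection*{Our contribution}
We keep Lepilov's idea of a rescaled subsample, but we use the deterministic factor $(k/n)^{1/D}$ and compare the spectral distribution functions $F_A$ and $F_B$ directly. For the kernel $e^{-|\x-\y|/h}$, as an example, our main result (Theorem~\ref{thm:main}) gives
\[
\sup_{h>0}\ \sup_{n\geq k}\ \sup_{t\in\R}\ |\E F_A(t)-\E F_B(t)|\leq k^{-1/(4D+4)+o(1)} .
\]
Consequently, with high probability, one matrix $B$ of order $q^{4D+4+o(1)}$ interlaces $q$ quantiles of the actual matrix $A$, whatever $n$ and $h$ are. The same holds, with other exponents, for all powered exponential and Mat\'ern kernels. For the Gaussian kernel $e^{-\lambda|\x-\y|^2}$ the theorem requires $k^{1/D}$ to exceed $n^{2/D}/\lambda$ by logarithmic factors, and up to such factors this condition cannot be weakened. To our knowledge, these are the first proofs of such interlacing at a cost independent of $n$. Theorem~\ref{thm:tolerance} gives a nearly sharp rate for a much wider class of kernels if a tolerance $\delta$ is allowed, at a price logarithmic in $1/\delta$. Theorem~\ref{thm:density} treats nonuniform distributions, which were left open in \cite{lepilov}.

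The proof has two parts. First, we cut $A$ into blocks up to an error of small rank and an error of tiny norm. This uses vanishing moments on a hierarchy of cubes, an idea from fast multipole and wavelet methods \cite{greengard,bcr}. Second, we show that few eigenvalues lie in any tiny interval, so that the error in norm is harmless. For this we continue the length scale into the complex plane. Analytic continuation in a parameter was used to exclude degenerate spectrum by Thomas \cite{thomas}, and subharmonicity was used to control the density of states by Craig and Simon \cite{craigsimon}. In our setting these ideas give a bound for most length scales. We pass to every length scale by observing that a small dilation amounts to resampling a few points.

Section~\ref{sec:theory} describes the method and proves the theorems. Section~\ref{sec:examples} gives three examples that show the limits of what can be proved, and Section~\ref{sec:future} lists open questions.

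We use the following notation. For a real symmetric $k\times k$ matrix $M$, let $\sigma_j(M)$ be its $j$th largest eigenvalue, $N_M(t)$ the number of its eigenvalues that are at most $t$, and $F_M=N_M/k$. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_\infty$ for the supremum norm on $\R$, and $\TV(\rho,\rho')=\frac12\int|\rho-\rho'|$. Two distribution functions are \emph{$(\delta,\epsilon)$-close} if
\[
F(t-\delta)-\epsilon\leq F'(t)\leq F(t+\delta)+\epsilon\qquad\text{for all }t.
\]
This relation is symmetric, and its parameters add along chains. Throughout, $k\geq3$ and $L=k^{1/D}$. The positive constants $C,c,C_1,\ldots$ depend only on $D$ and on the profile $g$ and its exponent $a$, introduced below. They never depend on $n$, $k$ or the length scale.

\section{Theoretical results}\label{sec:theory}
Let $X=\{\x_1,\ldots,\x_n\}$ consist of independent points, uniform on $[0,1]^D$ unless stated otherwise, and let $A=\kappa(X,X)=[\kappa(\x_i,\x_j)]$. To estimate $q$ quantiles, we choose $k$ with $q\leq k\leq n$ and proceed as follows:
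\begin{enumerate}
\item we set $\y_i=(k/n)^{1/D}\x_i$ for $1\leq i\leq k$;
\item we form $B=\kappa(Y,Y)$, where $Y=\{\y_1,\ldots,\y_k\}$; and
\item we report $\hat\sigma_i=\sigma_{\lceil(i-1/2)k/q\rceil}(B)$ for $1\leq i\leq q$.
\end{enumerate}
This takes $k^2$ kernel evaluations and one eigenvalue computation of order $k$. With $\hat\sigma_0=\infty$ and $\hat\sigma_{q+1}=0$, our goal is
\begin{equation}\label{eq:interlace}
\hat\sigma_{\lceil jq/n\rceil-1}\geq\sigma_j(A)\geq\hat\sigma_{\lceil jq/n\rceil+1}\qquad\text{for all }1\leq j\leq n.
\end{equation}
This is the property sought in \cite{lepilov}, except that we allow $k$ to exceed $q$.

Our kernels have the form
\[
\kappa(\x,\y)=g(\lambda|\x-\y|^2),\qquad g(u)=\int_{[0,\infty)}e^{-uv}\,d\mu(v),
\]
where $\lambda>0$ and $\mu$ is a probability measure. We call $g$ a \emph{profile}. By Schoenberg's theorem \cite{schoenberg}, these are exactly the continuous radial kernels with unit diagonal that are positive definite in every dimension. Each profile is holomorphic and bounded by $1$ for $\re u>0$. Write $\tau(v)=\mu((v,\infty))$. For an exponent $a>0$, we consider three conditions, which express H\"older continuity, finite smoothness and exponential tails.
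\begin{itemize}
\item[(H)] The profile is not constant, and $\tau(v)\leq Cv^{-a}$ for $v>0$.
\item[(F)] Condition (H) holds, and $\tau(v)\geq cv^{-a}$ for $v\geq1$.
\item[(E)] Condition (H) holds, and $g(u)=G(u^\beta)$ with $\min\{a,1/2\}\leq\beta\leq1$. Here $G$ is holomorphic with $|G(\zeta)|\leq C(1+|\zeta|)^a$ for $\re\zeta>0$, and $G(x)\leq Ce^{-cx}$ for $x>0$.
\end{itemize}
None of them restricts $\lambda$. The Cauchy profile $1/(1+u)$ satisfies (H) for every $a$, and the Gaussian profile $e^{-u}$ satisfies (E) for every $a$, with $\beta=1$. The following two families satisfy both (F) and (E).
\begin{itemize}
\item The powered exponential profile $e^{-u^a}$, where $0<a<1$. Here $\beta=a$, and $\mu$ is a one-sided stable law, whose tail is of order $v^{-a}$ \cite[XIII.6]{feller}. The exponential kernel is the case $a=1/2$.
\item The Mat\'ern profile of order $a>0$. Here $\beta=1/2$, $G(\zeta)$ is proportional to $\zeta^aK_a(\zeta)$, and $d\mu$ is proportional to $v^{-a-1}e^{-1/(4v)}dv$. The function $G$ is bounded near $0$, and $K_a(\zeta)\sim\sqrt{\pi/(2\zeta)}\,e^{-\zeta}$ at infinity, uniformly in the half-plane \cite[Chapter~10]{dlmf}.
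\end{itemize}

It is convenient to rescale the points to unit density. Let $\z_1,\ldots,\z_k$ be independent and uniform on $[0,L]^D$, and put
\[
M_k(s)=\big[g(s|\z_i-\z_j|^2)\big]_{i,j=1}^k,\qquad F_k^s=\E F_{M_k(s)}.
\]
Then $A$ and $B$ are distributed as $M_n(s)$ and $M_k(s)$, with the same parameter $s=\lambda n^{-2/D}$.

\subsection{Interlacing from distribution functions}
We begin by reducing \eqref{eq:interlace} to a comparison of $F_n^s$ with $F_k^s$.

\begin{proposition}\label{prop:interlace}
Let $A$ and $B$ be positive semidefinite, of orders $n$ and $k$. If $F_A$ and $F_B$ are $(\delta,\frac1{2q})$-close, then $\hat\sigma_{i-1}+\delta\geq\sigma_j(A)\geq\hat\sigma_{i+1}-\delta$ for all $j$, where $i=\lceil jq/n\rceil$.
\end{proposition}
\begin{proof}
If $i<q$, a fraction at least $(i+\frac12)/q$ of the eigenvalues of $B$ are at least $\hat\sigma_{i+1}$. Hence a fraction at least $i/q\geq j/n$ of those of $A$ are at least $\hat\sigma_{i+1}-\delta$. If $i>1$, a fraction less than $(i-\frac32)/q$ of the eigenvalues of $B$ exceed $\hat\sigma_{i-1}$. Hence a fraction less than $(i-1)/q<j/n$ of those of $A$ exceed $\hat\sigma_{i-1}+\delta$. The remaining inequalities are trivial.
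\end{proof}

If $M'$ is the compression of $M$ to a subspace of codimension $m$, the min-max principle gives
\begin{equation}\label{eq:cauchy}
N_{M'}\leq N_M\leq N_{M'}+m.
\end{equation}
Thus a symmetric perturbation of rank $m$ changes $N_M$ by at most $m$. Likewise, deleting or replacing a fraction $\epsilon$ of the points of a kernel matrix changes $F_M$ by at most $\epsilon$. This has two consequences, the first of which is standard (see, e.g., \cite{guntuboyina}).

\begin{proposition}\label{prop:resample}
For every profile, every positive integer $J$, and $0<s\leq s'$,
\begin{align}
\mathbb P\big(\|F_{M_k(s)}-F_k^s\|_\infty>2/J\big)&\leq4Je^{-2k/J^2},\label{eq:conc}\\
\|F_k^s-F_k^{s'}\|_\infty&\leq1-(s/s')^{D/2}.\label{eq:dilate}
\end{align}
\end{proposition}
\begin{proof}
Each point influences $F_{M_k(s)}(t)$ by at most $1/k$. By the bounded differences inequality \cite{mcdiarmid}, this value is more than $1/J$ from its mean with probability at most $2e^{-2k/J^2}$, and the same holds for its left limit. Apply both bounds at the quantiles of $F_k^s$ of levels $1/J,\ldots,(J-1)/J$. Monotonicity between them gives \eqref{eq:conc}.

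For \eqref{eq:dilate}, realize $M_k(s')$ with parameter $s$ and points uniform on $[0,L\sqrt{s'/s}]^D$. Replacing each point outside $[0,L]^D$ by a fresh uniform point of $[0,L]^D$ yields a copy of $M_k(s)$. The expected fraction replaced is $1-(s/s')^{D/2}$.
\end{proof}

\subsection{Decoupling into cubes}
Let $d=\lfloor a\rfloor+1$ when (H) is assumed, and $d=1$ otherwise. Define
\[
\omega(u)=\int\min\{1,(uv)^d\}\,d\mu(v)=d\,u^d\int_0^{1/u}v^{d-1}\tau(v)\,dv .
\]
Then $\tau(1/u)\leq\omega(u)\leq1$, and $\omega(xu)\leq x^d\omega(u)$ for $x\geq1$. Under (H), we also have $\omega(u)\leq Cu^a$.

\begin{lemma}\label{lem:taylor}
Let $p\geq2d$ be an integer, $v\geq0$, $R>0$, and $\w,\y\in\R^D$. Suppose that $4vR^2\leq1$ or $|\y-\w|\geq4R$. On the ball $|\x-\w|\leq R$, the function $\x\mapsto e^{-v|\x-\y|^2}$ differs from its Taylor polynomial at $\w$ of total degree less than $p$ by at most $6\cdot2^{-p}\min\{1,(4vR^2)^d\}$.
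\end{lemma}
\begin{proof}
We may assume $v>0$. The restriction $\varphi(\zeta)$ of the function to the line $\w+\zeta(\x-\w)$ is entire, and
\[
|\varphi(\zeta)|=\exp\big(-v|\w-\y+(\re\zeta)(\x-\w)|^2+v(\im\zeta)^2|\x-\w|^2\big).
\]
If $|\varphi|\leq S$ on a disc $|\zeta|\leq\varrho$ with $\varrho\geq2$, Cauchy's estimates bound the Taylor remainder at $\zeta=1$ by $2S\varrho^{-p}$. When $4vR^2\leq1$, take $\varrho=1/(R\sqrt v)$ and $S=e$. Otherwise take $\varrho=2$ and $S=1$.
\end{proof}

We say that $M_k(s)$ is \emph{$(\delta,\alpha)$-screened} if there is a subspace $V\subseteq\R^k$, depending on the points and of expected codimension at most $\alpha k$, such that
\begin{equation}\label{eq:screen}
\Big|\sum_{i=1}^ku_i\,g(s|\z_i-\y|^2)\Big|\leq\delta k^{-4}|u|\qquad\text{for all }u\in V,\ \y\notin(0,L)^D.
\end{equation}
In words, vectors in $V$ are almost invisible from outside the cube. Part (a) of the next statement achieves this without any decay.

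\begin{proposition}\label{prop:screen}
Let $\chi=\log k$ if $D=1$, and $\chi=1$ otherwise. For every profile and every $s>0$, the matrix $M_k(s)$ is
\begin{enumerate}
\item[(a)] $\big(\delta\omega(s),\,C\chi\log(k/\delta)/L\big)$-screened for each $0<\delta\leq1$, where $C$ depends only on $D$ and $d$;
\item[(b)] $\big(k^5g(sR^2),\,2DR/L\big)$-screened for each $R>0$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $Q=[0,L]^D$. For (b), take the vectors that vanish at all points within $R$ of $\partial Q$, and use that $g$ is nonincreasing.

For (a), let $p=\lceil C'\log(k/\delta)\rceil\geq2d$ with $C'$ large. If $p>L$, take $V=\{0\}$. Otherwise subdivide $Q$ dyadically. Call a dyadic cube $W$ of diameter $2R_W$ admissible if its center is at least $4R_W$ from $\partial Q$, and let $\mathcal W$ consist of the maximal admissible cubes of side at least $p$. These cover all points farther than $5\sqrt Dp$ from $\partial Q$, as one sees from the dyadic cubes with side in $[p,2p)$. A cube in $\mathcal W$ of side $\ell$ has an inadmissible parent, so it lies within $C\ell$ of $\partial Q$. There are at most $C(L/\ell)^{D-1}$ such cubes, and summing over dyadic $\ell$ gives $|\mathcal W|\leq C\chi(L/p)^{D-1}$.

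Let $V$ consist of the vectors $u$ that vanish at the uncovered points and satisfy $\sum_{\z_i\in W}u_iP(\z_i)=0$ for all $W\in\mathcal W$ and all polynomials $P$ of degree less than $p$. Its expected codimension is at most
\[
CpL^{D-1}+p^D|\mathcal W|\leq C\chi pk/L .
\]
Fix $\y\notin(0,L)^D$. Apply Lemma~\ref{lem:taylor} with $sv$ in place of $v$ and integrate against $\mu$. On each $W\in\mathcal W$, the function $g(s|\cdot-\y|^2)$ is then within $6\cdot2^{-p}\omega(4sR_W^2)$ of a polynomial of degree less than $p$. Since $4R_W^2\leq Dk^2$, the left side of \eqref{eq:screen} is at most $6\sqrt k\,2^{-p}(Dk^2)^d\omega(s)|u|$. For $C'$ large, this is at most $\delta\omega(s)k^{-4}|u|$.
\end{proof}

\begin{proposition}\label{prop:decouple}
Let the points of $X$ have density $\rho$. Let $Q_1,\ldots,Q_J$ be cubes with disjoint interiors, where $Jk\leq n$ and $J\leq k^3$, and put
\[
\rho'=\frac1J\sum_{l=1}^J\frac{\mathbf 1_{Q_l}}{|Q_l|},\qquad s_l=\lambda\Big(\frac{|Q_l|}k\Big)^{2/D},\qquad\eta=1-\frac{Jk}n+\TV(\rho,\rho')+k^{-1/2}.
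\]
If each $M_k(s_l)$ is $(\delta_l,\alpha_l)$-screened, then for all $t$,
\[
\frac1J\sum_l\big(F_k^{s_l}(t-\delta_l)-\alpha_l\big)-\eta\leq\E F_A(t)\leq\frac1J\sum_l\big(F_k^{s_l}(t+\delta_l)+\alpha_l\big)+\eta .
\]
\end{proposition}
\begin{proof}
Keep the first $Jk$ points. Couple each of them, independently, with a point of density $\rho'$ that differs from it with probability $\TV(\rho,\rho')$. The number of new points in $Q_l$ has mean $k$ and variance at most $k$. Discard surplus points and add fresh ones until each cube holds exactly $k$ independent uniform points. This last step replaces an expected fraction at most $k^{-1/2}$. The resulting kernel matrix $A'$ therefore satisfies $\|\E F_A-\E F_{A'}\|_\infty\leq\eta$, and its diagonal blocks $A_l$ are distributed as $M_k(s_l)$.

Let $V_l$ be the screening subspaces, of codimensions $m_l$. For $u_l\in V_l$ and $u_{l'}\in V_{l'}$ with $l\neq l'$, we may apply \eqref{eq:screen} to either cube. This gives
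\[
|u_l^TA'u_{l'}|\leq k^{-7/2}\min\{\delta_l,\delta_{l'}\}|u_l||u_{l'}|\leq\frac{\delta_l|u_l|^2+\delta_{l'}|u_{l'}|^2}{2J}.
\]
Hence, as quadratic forms on $\bigoplus_lV_l$,
\[
\bigoplus_l(A_l-\delta_lI)\preceq A'\preceq\bigoplus_l(A_l+\delta_lI).
\]
By \eqref{eq:cauchy}, we get $\sum_l(N_{A_l}(t-\delta_l)-m_l)\leq N_{A'}(t)\leq\sum_l(N_{A_l}(t+\delta_l)+m_l)$. Divide by $Jk$ and take expectations.
\end{proof}

\begin{corollary}\label{cor:step}
If $M_k(s)$ is $(\delta,\alpha)$-screened and $k^2\leq n\leq k^4$, then $F_k^s$ and $F_n^s$ are $(\delta,\alpha+2D/L+k^{-1/2})$-close.
\end{corollary}
\begin{proof}
Take $\lambda=sn^{2/D}$ and pack $J=\lfloor(n/k)^{1/D}\rfloor^D$ cubes of volume $k/n$ into $[0,1]^D$. Then $s_l=s$, and $\TV(\rho,\rho')=1-Jk/n\leq D(k/n)^{1/D}\leq D/L$.
\end{proof}

\subsection{Ruling out clusters of eigenvalues}
To remove the shift $\delta$ from Corollary~\ref{cor:step}, we must show that few eigenvalues lie within $\delta$ of a given $t$. We first show that a suitable change of $s$ moves most eigenvalues away from $t$. Part (a) below follows the usual route from separation of points to a bound on the least eigenvalue; compare \cite{narcowich}.

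\begin{lemma}\label{lem:extreme}
There are constants $C_1\geq1$ and $C_2$ such that the following hold for all $s>0$.
\begin{enumerate}
\item[(a)] If $r>0$ and $t<\frac12\tau(C_1/(sr^2))$, then $F_k^s(t)\leq Cr^D$.
\item[(b)] Under (H), if $k^{-1/2}\leq\epsilon\leq1$ and $t\geq C_2\epsilon^{-1}(s\epsilon^{-2/D}\log^2k)^a$, then $1-F_k^s(t)\leq C\epsilon$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Delete every point that has another point within distance $r$. The expected number deleted is at most $Cr^Dk$. At most $(2j+3)^D$ of the remaining points lie within $(j+1)r$ of any one of them. So, for $sv\geq C_1/r^2$, the off-diagonal row sums of their matrix $[e^{-sv|\z_i-\z_j|^2}]$ are at most $\sum_{j\geq1}(2j+3)^De^{-C_1j^2}$. For $C_1$ large this is at most $\frac12$, and the matrix dominates $\frac12I$. For all other $v$ it is positive semidefinite. Integrate against $\mu$ and use \eqref{eq:cauchy}.

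(b) Let $p=\lceil\log_2k\rceil+2d$, $R=p\epsilon^{-1/D}$ and $u=4sR^2$. Write $M_k(s)=M'+M''$, where $M'$ collects the part of $\mu$ on $[0,1/u]$. Cover $[0,L]^D$ by at most $C(1+k/R^D)$ cubes of diameter $2R$, and apply Lemma~\ref{lem:taylor} to the rows belonging to each cube. This shows that $M'$ is within $6k2^{-p}\omega(u)\leq6\omega(u)$ in norm of a matrix of rank at most $Cp^D(1+k/R^D)\leq C\epsilon k$. Thus $M'$ has at most $C\epsilon k$ eigenvalues above $6\omega(u)$.

The matrix $M''$ is positive semidefinite with trace $k\tau(1/u)\leq k\omega(u)$, so it has at most $\epsilon k$ eigenvalues above $\omega(u)/\epsilon$. By Weyl's inequality, $M_k(s)$ has at most $C\epsilon k$ eigenvalues above $7\omega(u)/\epsilon$. Finally, $\omega(u)\leq Cu^a$.
\end{proof}

The next lemma carries information from one value of $s$ to another. It is a Harnack-type inequality, and its linear dependence on the ratio of the two values will be important.

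\begin{lemma}\label{lem:harnack}
Let $f$ be holomorphic with $|f|\leq1$ on $\re\zeta>0$. Let $x_0,x_*>0$ with $f(x_*)\neq0$, and let $0<\eta\leq\frac14$. Then
\[
\frac1{\eta x_0}\int_{x_0}^{(1+\eta)x_0}\log\frac1{|f(x)|}\,dx\leq C\log\frac1\eta\,\max\Big\{\frac{x_0}{x_*},\frac{x_*}{x_0}\Big\}\log\frac1{|f(x_*)|}.
\]
\end{lemma}
\begin{proof}
Rescale so that $x_0=1$, and put $S=\max\{x_*,1/x_*\}$. Factoring out the Blaschke product of $f$ \cite{duren}, we can write $\log(1/|f(x)|)=h(x)+\sum_w\mathcal G(x,w)$. Here $h$ is nonnegative and harmonic in the half-plane, $w$ runs over the zeros of $f$ with multiplicity, and
\[
\mathcal G(x,w)=\log\Big|\frac{x+\bar w}{x-w}\Big|=\frac12\log\Big(1+\frac{4x\re w}{|x-w|^2}\Big).
\]
It suffices to prove the inequality term by term. Harnack's inequality gives $h(x)\leq2Sh(x_*)$ on $[1,1+\eta]$.

For a zero $w$, put $\nu=\re w/(1+|w|)^2\leq\frac14$. Since $|x_*-w|\leq\max\{1,x_*\}(1+|w|)$, we have
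\[
\mathcal G(x_*,w)\geq\tfrac12\log(1+4\nu/S)\geq\nu/S .
\]
If $|w-1|>\frac12$, then $|x-w|\geq(1+|w|)/10$ on $[1,1+\eta]$, so $\mathcal G(x,w)\leq C\nu$ there. If $|w-1|\leq\frac12$, then $\nu\geq2/25$ and $\mathcal G(x,w)\leq\log(3/|x-\re w|)$, whose mean over the interval is at most $1+\log(6/\eta)$. In both cases the mean of $\mathcal G(\cdot,w)$ is at most $C\nu\log(1/\eta)$, as required.
\end{proof}

Assume (H). For a given $s$, we distinguish three cases and fix parameters $s_0$ and $\beta$ in each:
\begin{itemize}
\item \emph{the wide case}, where (F) holds and $s\leq1$: here $s_0=s$ and $\beta=1$;
\item \emph{the narrow case}, where (E) holds and $s>1$: here $s_0=1$ and $\beta$ is as in (E);
\item \emph{the remaining case}: here $s_0=1$ and $\beta=1$.
\end{itemize}

\begin{proposition}\label{prop:cluster}
Assume (H), let $k^{-1/2}\leq\epsilon\leq1$, and put
\[
b=\frac1a+\frac4D,\qquad\Lambda=\max\Big\{\frac s{s_0},\frac{s_0}s\Big\}\epsilon^{-b}\log^2k,\qquad\Omega=\Lambda^\beta\epsilon^{-1}\log^2k,\qquad\delta=s_0^ae^{-\Omega}.
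\]
Then $F_k^s(t+\delta)-F_k^s(t-\delta)\leq C\epsilon$ for every $t\in\R$.
\end{proposition}
\begin{proof}
All matrices in this proof are built on the same points. Write $r_{ij}=|\z_i-\z_j|$, so that $r_{ij}^2\leq Dk^2$.

\emph{Step 1: complex length scales.} We construct a holomorphic matrix function $H$ on $\re\zeta>0$ such that
\begin{equation}\label{eq:growth}
\|H(\zeta)\|\leq k^{C_3}s_0^a|1+\zeta|^d
\end{equation}
and such that, for $x>0$, the matrix $H(x)-M_k(s_0x^{1/\beta})$ is real symmetric of rank at most $C$. Note that $|1+\zeta|\geq\max\{1,|\zeta|\}$ in the half-plane.

In the remaining case, take $H_{ij}(\zeta)=g(\zeta r_{ij}^2)$. In the narrow case, take $H_{ij}(\zeta)=G(\zeta r_{ij}^{2\beta})$, with $G(0)=1$. In the wide case, take $H_{ij}(\zeta)=(g-P)(\zeta sr_{ij}^2)$, where
\[
P(u)=\sum_{j<d}\frac{(-u)^j}{j!}\int_{[0,1/s]}v^j\,d\mu(v).
\]
The subtracted entries are polynomials of degree less than $2d$ in $\z_i$, so they form a matrix of rank at most $(2d)^D$. For $\re w\geq0$ we have $|e^{-w}-\sum_{j<d}(-w)^j/j!|\leq|w|^d$. Therefore
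\[
|H_{ij}(\zeta)|\leq\tau(1/s)+|\zeta r_{ij}^2|^d\int_{[0,1/s]}(sv)^d\,d\mu(v)\leq(Dk^2)^d\omega(s)|1+\zeta|^d,
\]
and \eqref{eq:growth} follows from $\omega(s)\leq Cs^a$.

\emph{Step 2: a length scale at which $t$ is far from most eigenvalues.} Let $r=\epsilon^{1/D}$. In the wide case put $s_+=s$. Otherwise fix $v_1>0$ with $\tau(v_1)>0$, and put $s_+=C_1/(v_1r^2)$. In all cases,
\[
\gamma:=\tfrac18\tau\big(C_1/(s_+r^2)\big)\geq c(s_0r^2)^a,
\]
where we use (F) in the wide case. By Lemma~\ref{lem:extreme}(a), the expected fraction of eigenvalues of $M_k(s_+)$ below $4\gamma$ is at most $C\epsilon$.

Next put $s_-=c_1s_0\epsilon^b/\log^2k$. The threshold in Lemma~\ref{lem:extreme}(b) at $s_-$ equals $C_2c_1^a(s_0r^2)^a$, which is at most $\gamma$ for a small constant $c_1$. So the expected fraction of eigenvalues of $M_k(s_-)$ above $\gamma$ is at most $C\epsilon$.

Let $s_*=s_+$ if $t\leq2\gamma$, and $s_*=s_-$ otherwise. Apart from an expected number at most $C\epsilon k$, the eigenvalues of $M_k(s_*)$ are then at distance at least $(\gamma+|t|)/3$ from $t$. Set $x_*=(s_*/s_0)^\beta$ and $x_0=(s/s_0)^\beta$. By construction,
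\begin{equation}\label{eq:ratio}
x_*\leq k^C,\qquad\max\{x_0/x_*,x_*/x_0\}\leq C\Lambda^\beta .
\end{equation}

\emph{Step 3: most length scales near $s$.} By \eqref{eq:growth}, the matrix
\[
T(\zeta)=\frac{H(\zeta)-tI}{(k^{C_3}s_0^a+|t|)(1+\zeta)^d}
\]
has norm at most $1$ in the half-plane. Since $\gamma\geq k^{-C}s_0^a$, Step~2 shows that all but $m$ eigenvalues of $T(x_*)$ have modulus at least $k^{-C}$, where $\E m\leq C\epsilon k$. Fix the points, let the $k-m$ columns of $U$ be corresponding orthonormal eigenvectors, and define
\[
f(\zeta)=\det\big(U^TT(\zeta)U\big).
\]
This function is holomorphic, with $|f|\leq1$ and $|f(x_*)|\geq k^{-Ck}$.

For $x>0$, let $m(x)$ be the number of eigenvalues of $H(x)$ in $[t-\delta,t+\delta]$. Each gives a singular value of $T(x)$ that is at most $e^{-\Omega}$. The $j$th largest singular value of $U^TT(x)U$ is at most that of $T(x)$. Hence at least $m(x)-m$ of them are at most $e^{-\Omega}$, and all are at most $1$. It follows that
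\[
m(x)\leq m+\Omega^{-1}\log(1/|f(x)|).
\]
Apply Lemma~\ref{lem:harnack} with $\eta=1/(4k)$. By \eqref{eq:ratio}, the mean of $m(x)$ over $[x_0,(1+\eta)x_0]$ is at most
\[
m+C\Omega^{-1}\Lambda^\beta k\log^2k=m+C\epsilon k .
\]

\emph{Step 4: the given length scale.} Replacing $H(x)$ by $M_k(s_0x^{1/\beta})$ changes $m(x)$ by at most $C$. Taking expectations, we find a deterministic $s'\in[s,(1+\eta)^{1/\beta}s]$ with $F_k^{s'}(t+\delta)-F_k^{s'}(t-\delta)\leq C\epsilon$. By \eqref{eq:dilate}, $\|F_k^s-F_k^{s'}\|_\infty\leq C/k$, which completes the proof.
\end{proof}

\subsection{Matching distribution functions}
We can now prove the main result. Let $\Gamma(s)=1$ in the wide and narrow cases, and $\Gamma(s)=\max\{s,1/s\}$ in the remaining case. In particular,
\[
\Gamma(s)=\begin{cases}1&\text{for powered exponential and Mat\'ern kernels},\\ \max\{1,1/s\}&\text{for the Gaussian kernel}.\end{cases}
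\]

\begin{theorem}\label{thm:main}
Assume (H), and let $\theta=(2+1/a+4/D)^{-1}$. For all $n\geq k\geq3$ and all $s>0$,
\[
\|F_n^s-F_k^s\|_\infty\leq C_0\,e_k(s),\qquad\text{where}\quad e_k(s)=\min\bigg\{1,\Big(\frac{\Gamma(s)(\log k)^{5+1/a}}{k^{1/D}}\Big)^{\theta}\bigg\}.
\]
\end{theorem}
\begin{proof}
Put $\epsilon=e_k(s)$, and note that $\epsilon\geq\max\{k^{-1/2},1/L\}$. We claim that for some $\delta>0$,
\begin{equation}\label{eq:claim}
M_k(s)\text{ is }(\delta,C\epsilon)\text{-screened}\qquad\text{and}\qquad\sup_t\big(F_k^s(t+\delta)-F_k^s(t-\delta)\big)\leq C\epsilon .
\end{equation}
This is trivial if $\epsilon=1$. Otherwise, since $1/\theta=b+2$,
\begin{equation}\label{eq:balance}
\Gamma(s)\,\epsilon^{-b-1}(\log k)^{5+1/a}/L=\epsilon .
\end{equation}
Take $\delta=s_0^ae^{-\Omega}$ from Proposition~\ref{prop:cluster}, which gives the second half of \eqref{eq:claim}.

In the wide and remaining cases, $\omega(s)\leq Cs_0^a$ and $\Omega=\Gamma(s)\epsilon^{-b-1}\log^4k$. By Proposition~\ref{prop:screen}(a), $M_k(s)$ is $(\delta,C\Omega\log k/L)$-screened, and \eqref{eq:balance} gives the first half.

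In the narrow case, $\Omega=s^\beta\epsilon^{-b\beta-1}(\log k)^{2+2\beta}$. Let
\[
R=C'\epsilon^{-b/2-1/(2\beta)}(\log k)^{1+1/\beta},\qquad\text{so that}\qquad(sR^2)^\beta=(C')^{2\beta}\Omega .
\]
Note that $R$ does not depend on $s$. For $C'$ large, (E) gives $k^5g(sR^2)\leq e^{-\Omega}=\delta$. Since $1/\beta\leq2+1/a\leq b+2$, Equation~\eqref{eq:balance} gives $R/L\leq C\epsilon$. Proposition~\ref{prop:screen}(b) now proves the claim.

By \eqref{eq:claim} and Corollary~\ref{cor:step}, the theorem holds when $k^2\leq n\leq k^4$. For general $n\geq k$, let $k_j=k^{2^j}$, and let $m$ be the first index with $k_m\geq n^2$. Then $k_m<n^4$, so each of the pairs
\begin{equation}\label{eq:chain}
(k_0,k_1),\ \ldots,\ (k_{m-1},k_m),\ (n,k_m)
\end{equation}
is in the range already treated. With $\psi(k)=k^{-1/D}(\log k)^{5+1/a}$, we have $\psi(n)^\theta+\sum_{j\geq0}\psi(k_j)^\theta\leq C\psi(k)^\theta$. Adding the errors gives $\|F_n^s-F_k^s\|_\infty\leq C(\Gamma(s)\psi(k))^\theta$, and the left side is also at most $1$.
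\end{proof}

\begin{corollary}\label{cor:main}
Assume (H), and let $s=\lambda n^{-2/D}$. If $C_0e_k(s)\leq1/(4q)$, then \eqref{eq:interlace} holds with probability at least $1-128q\exp(-k/(128q^2))$.
\end{corollary}
\begin{proof}
Apply \eqref{eq:conc} with $J=16q$ to both $A$ and $B$. With the stated probability, $\|F_A-F_B\|_\infty\leq\frac1{8q}+\frac1{4q}+\frac1{8q}$, and Proposition~\ref{prop:interlace} applies with $\delta=0$.
\end{proof}

Up to logarithmic factors, it thus suffices to take $k$ of order $\Gamma(s)^Dq^{(2+1/a)D+4}$. For powered exponential and Mat\'ern kernels, this depends on neither $n$ nor $\lambda$. Theorem~\ref{thm:main} also shows that, under (H), $F_n^s$ converges uniformly for each fixed $s$. By \eqref{eq:claim}, the limiting distribution has no atoms.

If we accept a tolerance in the eigenvalues, Proposition~\ref{prop:cluster} is not needed. We then get a better rate, for every profile and at every length scale.

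\begin{theorem}\label{thm:tolerance}
Let $n\geq k\geq3$, $s>0$, $0<\delta<1$, and $\epsilon=C\log(k/\delta)\,k^{-1/\max\{D,2\}}$.
\begin{enumerate}
\item[(a)] For every profile, $F_k^s$ and $F_n^s$ are $(\delta,\epsilon)$-close, with $C$ depending only on $D$.
\item[(b)] Under (F), $F_k^s((1-\delta)t)-\epsilon\leq F_n^s(t)\leq F_k^s((1+\delta)t)+\epsilon$ for all $t\geq0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Apply Proposition~\ref{prop:screen}(a) and Corollary~\ref{cor:step} along the chain \eqref{eq:chain}, using $2^{-j-2}\delta$ for the pair $(k_j,k_{j+1})$ and $\delta/2$ for the last pair. When $D=1$, the factor $\chi/L$ is at most $Ck^{-1/2}$. Summing the errors shows that $F_k^s$ and $F_n^s$ are $(\delta\omega(s),\epsilon)$-close. Taking $d=1$ and using $\omega\leq1$ proves (a).

Under (F), we have $t_0:=\frac12\tau(C_1k^{2/D}/s)\geq c_2k^{-2a}\omega(s)$ for some constant $c_2\leq1$. Replace $\delta$ above by $c_2k^{-2a}\delta$, which changes $\epsilon$ by a constant factor. The shift is then at most $\delta t_0$, and (b) follows for $t\geq t_0$. For $t<t_0$, Lemma~\ref{lem:extreme}(a) with $r=k^{-1/D}$ bounds both $F_k^s(t)$ and $F_n^s(t)$ by $C/k$.
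\end{proof}

Arguing as in Corollary~\ref{cor:main}, we obtain \eqref{eq:interlace} up to $\pm\delta$ for every profile, with $k$ of order $(q\log(q/\delta))^{\max\{D,2\}}$.

\subsection{Nonuniform distributions}
Now let the points of $X$ have an arbitrary known density $\rho$ on $\R^D$. A random scaling factor reappears here, and the data supply its law. For $l=1,\ldots,m$, where $m\leq n$, let $B_l$ be the kernel matrix of $k$ fresh uniform points in a cube of volume $k/(n\rho(\x_l))$. Put $B=\bigoplus_lB_l$. Then
\[
\E F_B=\int\rho(\x)F_k^{s(\x)}\,d\x,\qquad\text{where}\quad s(\x)=\lambda(n\rho(\x))^{-2/D}.
\]
Let $\Delta_J(\rho)$ be the infimum of $\TV(\rho,\rho')$ over densities $\rho'$ built from $J$ cubes as in Proposition~\ref{prop:decouple}.

\begin{theorem}\label{thm:density}
Assume (H), and let $3\leq k\leq J=\lfloor\sqrt n\rfloor$. Then
\[
\|\E F_A-\E F_B\|_\infty\leq C\int\rho(\x)\,e_k(s(\x))\,d\x+C\Delta_J(\rho).
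\]
Moreover, $\Delta_J(\rho)\leq\TV(\rho,\rho_0)+D(N/J)^{1/D}$ for every density $\rho_0$ that is constant on each of $N$ nonoverlapping cubes and zero elsewhere. In particular, $\Delta_J(\rho)\to0$ as $J\to\infty$, for every $\rho$.
\end{theorem}
\begin{proof}
Choose any $J$ cubes with disjoint interiors. Apply Proposition~\ref{prop:decouple} and \eqref{eq:claim} with $J$ in place of $k$, and then use Theorem~\ref{thm:main} to pass from $F_J^{s_l}$ to $F_k^{s_l}$. Since $e_J\leq Ce_k$, $J^{-1/2}\leq e_k$ and $1-J^2/n\leq2/J$, we get
\begin{equation}\label{eq:mixture}
\Big\|\E F_A-\frac1J\sum_lF_k^{s_l}\Big\|_\infty\leq\frac CJ\sum_le_k(s_l)+\TV(\rho,\rho'),
\end{equation}
where $s_l=\lambda(J^2\rho'(\x))^{-2/D}$ for $\x$ in the interior of $Q_l$.

Let $\phi(s)$ be either $F_k^s(t)$ or $e_k(s)$. Then $0\leq\phi\leq1$, and $|\phi(s)-\phi(s')|\leq1-(s/s')^{D/2}$ for $s\leq s'$. For $F_k^s(t)$ this is \eqref{eq:dilate}. For $e_k$ it holds because $\theta<1/2$ and $\log\Gamma$ is $1$-Lipschitz in $\log s$. Put $s'(\x)=\lambda(n\rho'(\x))^{-2/D}$. Then $\frac1J\sum_l\phi(s_l)$ is within $2/J$ of $\int\rho'\phi(s')$, and
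\[
\Big|\int\rho'\phi(s')-\int\rho\,\phi(s)\Big|\leq\TV(\rho,\rho')+\int\min\{\rho,\rho'\}\Big(1-\frac{\min\{\rho,\rho'\}}{\max\{\rho,\rho'\}}\Big)\leq3\,\TV(\rho,\rho').
\]
Substitute this on both sides of \eqref{eq:mixture} and take the infimum over the cubes.

For the second assertion, a cell of $\rho_0$ of mass $w$ contains $\lfloor(Jw)^{1/D}\rfloor^D\geq Jw-D(Jw)^{1-1/D}$ nonoverlapping cubes of mass $1/J$. By concavity, the total mass left uncovered is at most $D(N/J)^{1/D}$. Place any further cubes needed outside the cells. Finally, densities of the form $\rho_0$ are dense among all densities in $L^1$.
\end{proof}

The blocks $B_l$ are independent, so the proof of \eqref{eq:conc} applies to $F_B$ with $m$ in place of $k$. It also applies to $F_A$ with $n$ in place of $k$. If the bound in Theorem~\ref{thm:density} is at most $1/(4q)$, the quantiles of $B$ therefore satisfy \eqref{eq:interlace} with probability at least $1-128q\exp(-m/(128q^2))$. For powered exponential and Mat\'ern kernels, $k$ and $m$ can be chosen independently of $\rho$, $\lambda$ and $n$. Only the least admissible $n$ depends on $\rho$.

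\section{Examples}\label{sec:examples}
We give three examples, each with a proof. The first explains why we have avoided moments.

\begin{example}\label{ex:moments}
Let $A$ and $B$ be diagonal, of orders $9$ and $3$, with eigenvalues
\[
\{79,46,45,44,43,42,41,10\pm4\sqrt2\}\qquad\text{and}\qquad\{40,\ 40\pm\sqrt{1738/3}\}.
\]
Both spectral distributions have mean $40$, variance $3476/9$ and third central moment $0$. Hence $\operatorname{tr}(A^r)/9=\operatorname{tr}(B^r)/3$ for $r=1,2,3$. Nevertheless $\sigma_7(A)=41>40=\sigma_2(B)$, which violates \eqref{eq:interlace} with $q=k=3$. Thus Proposition~1 and Corollary~1 of \cite{lepilov} do not hold as stated. The proof there uses moments up to order $2k-1$, while only $k$ are assumed to match.
\end{example}

The second example shows that the rate of Theorem~\ref{thm:tolerance}(a) is sharp up to logarithms when $D\geq2$. It also shows that the exponent $\theta/D$ in Theorem~\ref{thm:main} has the right order in $D$, since $\theta\geq1/(6+1/a)$.

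\begin{example}\label{ex:rate}
Take the Gaussian profile with $s=1$, and let $n\geq2k$ with $k$ large. We claim that if $F_k^1$ and $F_n^1$ are $(\delta,\epsilon)$-close with $0\leq\delta\leq k^{-2}$, then $\epsilon\geq ck^{-1/D}/\log^2k$.

The second moment of $F_k^1$ is
\[
m_k=1+\frac{k-1}k\int_{\R^D}e^{-2|\x|^2}\prod_{i=1}^D\big(1-|x_i|k^{-1/D}\big)_+\,d\x .
\]
The integrand increases with $k$, and the region $[\frac12,1]^D$ alone gives $m_n-m_k\geq ck^{-1/D}$. A row sum $S$ of $M_n(1)$ satisfies $\E e^S\leq e(1+(e-1)\pi^{D/2}/n)^n\leq C$. Deleting the points whose row sums exceed $t$ leaves a matrix of norm at most $t$, so $1-F_n^1(t)\leq Ce^{-t}$. With $t_1=2\log k$, we obtain
\[
m_n-m_k=\int_0^\infty2t\big(F_k^1(t)-F_n^1(t)\big)\,dt\leq2t_1\delta+t_1^2\epsilon+Ct_1e^{-t_1},
\]
and the claim follows.
\end{example}

For the Gaussian kernel with $s\leq1$, Theorem~\ref{thm:main} with $a=1$ gives a small error once $k^{1/D}\gg s^{-1}\log^6k$. The last example shows that this threshold is correct up to logarithms. A failure for wide Gaussians was observed numerically in \cite{lepilov}, and it is related to the behavior of eigenvalues in the flat limit \cite{barthelme}.

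\begin{example}\label{ex:gauss}
Take the Gaussian profile. We claim that for every small $s$ there is an $n$ such that every $k\geq3$ with $k^{1/D}\leq cs^{-1}/\log^2(1/s)$ satisfies $k\leq n$ and
\[
\|F_n^s-F_k^s\|_\infty\geq3/4 .
\]
We use the factorization $e^{-s|\x-\y|^2}=e^{-s|\x|^2}e^{2s\x\cdot\y}e^{-s|\y|^2}$.

Let $\ell=\lfloor c_3/s\rfloor$, $n=\ell^D$ and $p=\lfloor\ell/8\rfloor$. Truncating the series of the middle factor before degree $p$ turns $M_n(s)$ into a matrix of rank at most $p^D\leq n/8$. Each entry changes by at most $(2Ds\ell^2)^p/p!$, which is at most $2^{-p}$ for a small constant $c_3$. Since $n2^{-p}\leq e^{-c_4/s}$ for small $s$, we get $F_n^s(e^{-c_4/s})\geq7/8$.

In $M_k(s)$, delete the points that have a neighbor within distance $r$, where the constant $r\leq1$ makes the expected fraction deleted at most $1/8$. For each remaining point, use the Chebyshev polynomial $T_h$ to define
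\[
P_i(\x)=T_h\Big(1+\frac{r^2-|\x-\z_i|^2}{DL^2}\Big)\Big/\,T_h\Big(1+\frac{r^2}{DL^2}\Big).
\]
As $T_h(1+y)\geq\frac12(1+\sqrt{2y})^h$, the denominator is at least $2k$ for $h=\lceil CL\log k\rceil$. Then $[P_i(\z_j)]$ is within $\frac12$ of the identity in norm. So, for any unit vector $u$ indexed by the remaining points, some $i$ has $|\sum_ju_jP_i(\z_j)|\geq1/(2\sqrt k)$.

The absolute values of the coefficients sum to at most $3^h$ for $T_h$ and to at most $6$ for its quadratic argument, hence to at most $18^h$ for $P_i$. Therefore some multi-index $\alpha$ with $|\alpha|\leq2h$ has $|\sum_ju_j\z_j^\alpha|\geq18^{-h}/(2\sqrt k)$. Using $\alpha!\leq(2h)^{|\alpha|}$, we find
\[
\sum_{i,j}u_iu_je^{2s\z_i\cdot\z_j}=\sum_\alpha\frac{(2s)^{|\alpha|}}{\alpha!}\Big(\sum_ju_j\z_j^\alpha\Big)^2\geq\frac1{4k}\Big(\frac s{18h}\Big)^{2h}.
\]
The outer factors are at least $e^{-DL}$, because $sL\leq1$. Hence the remaining submatrix of $M_k(s)$ has least eigenvalue at least $\exp(-CL\log^2(1/s))$. This exceeds $e^{-c_4/s}$ if $c$ is small, and then $F_k^s(e^{-c_4/s})\leq1/8$.
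\end{example}

\section{Conclusion and future work}\label{sec:future}
We have shown that one rescaled subsample interlaces the eigenvalue quantiles of a kernel matrix with high probability. For powered exponential and Mat\'ern kernels in a fixed dimension, its size is polynomial in the number of quantiles and independent of both $n$ and the length scale. Several limitations remain.

First, the exponent $\theta/D$ of Theorem~\ref{thm:main} falls short of the limit $1/D$ set by Example~\ref{ex:rate}. A stronger form of Proposition~\ref{prop:cluster} would narrow this gap. We also do not know whether the factor $\Gamma(s)$ is needed for very narrow kernels with algebraic tails, such as the Cauchy kernel.

Second, wide Gaussian kernels are covered only with the additive tolerance of Theorem~\ref{thm:tolerance}(a). By Example~\ref{ex:gauss}, exact interlacing for them requires a different estimator.

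Finally, our results concern exact arithmetic, the constants are not optimized, and we have not tested the method numerically. The sample size also grows exponentially with $D$. For data on a submanifold, it would be useful to replace $D$ by the intrinsic dimension, which could give a rigorous basis to the dimension test proposed in \cite{lepilov}.

\end{document}
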